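# The Local Oracle Complexity of Variational Convexity for Weakly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of locally minimizing a weakly convex function that is variationally convex at a stationary point. Suppose that the starting point lies within a sufficiently small distance $R$ of that point, that exact or unbiased subgradients with second moment at most $G^2$ are available, and that the problem constants are known. We give a method whose expected error after $T$ oracle calls is at most $12GR/\sqrt T$ in every dimension, once $T$ exceeds an explicit threshold. For a variant of the method, the asymptotic constant tends to $1$ as $R\downarrow0$. This is the exact constant for deterministic methods on convex problems in high dimension. In contrast, the projected subgradient method with nonincreasing stepsizes not exceeding $R/G$ has worst-case error of order at least $T^{-1/3}$ on the same class. The proof rests on a Jensen inequality in which the parameter of the Moreau envelope is proportional to the interpolation weight. We also obtain the local convex rates under quadratic growth and for smooth-plus-convex objectives, and we apply the results to conic constraints under Robinson's condition.

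## 1. Introduction

A function is *variationally convex* at a stationary point if its small subgradients near that point are those of a convex minorant. Rockafellar [18] introduced this property as a condition under which nonconvex problems behave locally like convex ones. Khanh, Mordukhovich and Phat [11] proved that, for prox-bounded functions, it amounts to prox-regularity together with local convexity of the Moreau envelopes. They also gave second-order tests for it in composite optimization. They proposed using the envelope to hand such problems over to convex optimization, and left the numerical side open [11, Remark 3.3 and Section 8].

The structure theory has since been developed much further [3, 7, 16], and there are convergence results for proximal and augmented Lagrangian methods [18, 19]. These do not say how many subgradients the reduction to convex optimization costs. We know of no earlier bound of this kind.

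The difficulty is that an algorithm sees neither the envelope nor the convex minorant. It sees subgradients of the function itself. Near a kink these are typically large, and variational convexity says nothing about large subgradients. They can point away from the solution, even arbitrarily close to a tilt-stable minimizer (Example 2.4).

We show that for weakly convex functions the reduction nevertheless costs nothing to leading order. Let $\rho$ be the weak convexity constant, let $\gamma\le G$ be the size up to which subgradients obey the convex subgradient inequality, and let $R$ be the radius of the search region. We work in the regime
$$\kappa:=2\rho R/\gamma\le1/10 ,$$
which holds on every sufficiently small ball around a point of variational convexity.

1. **The convex rate.** Projected subgradient steps combined with an outer momentum step give expected error at most $12GR/\sqrt T$ for $T\ge2\lceil G^2/\gamma^2\rceil$ (Theorem 4.3). The bound has no logarithmic factor and does not involve the dimension. With exact subgradients the method is deterministic.
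2. **The convex constant.** As $T\to\infty$, the constant $12$ can be replaced by $1+O(\kappa\log(1/\kappa))$. No deterministic method has a constant below $1$ in all dimensions, even on convex problems (Corollary 5.2).
3. **The subgradient method falls short.** Suppose that $G\ge7\gamma$ and that the stepsizes are nonincreasing and at most $R/G$. Then the projected subgradient method has worst-case error at least $\frac18(\rho G^2R^4/T)^{1/3}$, already in $\mathbb R^3$ with exact subgradients (Theorem 5.3).

Thus momentum improves the exponent on this class, although it cannot do so for Lipschitz convex functions.

The idea is to compare the iterates with a point close to the current one, rather than with the solution. Lemma 3.1 produces such a point from a Moreau envelope whose parameter tends to zero with the momentum weight. The usual convex estimate then survives up to a factor close to one.

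Several earlier works are close to ours.

- Davis and Drusvyatskiy [4] showed that $O(\varepsilon^{-4})$ stochastic subgradients give an $\varepsilon$-stationary point of the envelope of a general weakly convex function.
- Fatkhullin, He and Hu [6] obtained $O(\varepsilon^{-3})$ for the objective gap of weakly convex functions that become convex after a change of variables. They also compare with a nearby point.
- Asi et al. [2] constructed nearly unbiased estimators of envelope gradients. Together with [11], these suggest a randomized route to the exponent $2$, with logarithmic losses.
- The theory of quasar-convex functions [10] requires gradients to aim at the solution, which fails here.

The architecture of our method is not new. It combines accelerated proximal steps [8], gradient sliding [12] and primal averaging [15], and it resembles the outer momentum of [21]. The new ingredients are the Jensen inequality, the resulting analysis without convexity, and the lower bound in item 3.

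The paper is organized as follows. Section 2 defines the problem class and shows that it captures variational convexity locally. Section 3 proves the Jensen inequality, Section 4 the main upper bounds, and Section 5 the lower bounds. Section 6 treats quadratic growth and smooth data. Section 7 gives applications to composite and conic programs, and Section 8 concludes.

## 2. Preliminaries and Discussions

We use the notation of [20]. The closed ball is $\mathbb B_R(x)$, the projection onto a closed convex set $X$ is $\Pi_X$, and the indicator function is $\delta_X$. The Moreau envelope is
$$e_\mu f(x):=\inf_u\Big\{f(u)+\frac1{2\mu}\|u-x\|^2\Big\}.$$

A proper lower semicontinuous (l.s.c.) function $f$ is *$\rho$-weakly convex* on an open convex set if $f+\frac\rho2\|\cdot\|^2$ is convex there. We always take $\rho>0$. On that set the regular and limiting subdifferentials coincide, convex calculus applies to the shifted function, and
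$$f(u)\ge f(x)+\langle v,u-x\rangle-\frac\rho2\|u-x\|^2\qquad\text{for }v\in\partial f(x).\tag{2.1}$$

We use variational convexity through the following characterization [18, Theorem 1], [11, Lemma 3.1]. Let $0$ be a regular subgradient of an l.s.c. function $f$ at $\bar x$. Then $f$ is variationally convex at $\bar x$ for $0$ if and only if there are neighborhoods $U$ of $\bar x$ and $V$ of $0$, and a number $\epsilon>0$, such that
$$f(u)\ge f(x)+\langle v,u-x\rangle\tag{2.2}$$
whenever $x,u\in U$, $v\in\partial f(x)\cap V$ and $f(x)<f(\bar x)+\epsilon$. *Variational strong convexity* with modulus $\sigma$ adds $\frac\sigma2\|u-x\|^2$ to the right-hand side [18, Theorem 2].

We say that $f$ has **property $(V_\gamma)$** if (2.2) holds for all $u\in\mathbb R^n$ and all $(x,v)\in\operatorname{gph}\partial f$ with $\|v\|\le\gamma$.

**Lemma 2.1 (restriction to a ball).** *Let $x_0\in\operatorname{dom}f$ and $B=\mathbb B_R(x_0)$. Let $f$ be l.s.c. and $\rho$-weakly convex on an open convex set containing $B$, with $\rho R\le\gamma$. If (2.2) holds for all $x,u\in B$ and $v\in\partial f(x)$ with $\|v\|\le2\gamma$, then $f+\delta_B$ has property $(V_\gamma)$.*

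**Proof.** Let $v\in\partial(f+\delta_B)(x)$ with $\|v\|\le\gamma$, and let $u\in B$. Since $x_0\in\operatorname{dom}f\cap\operatorname{int}B$, the sum rule gives $v=v'+\nu$ with $v'\in\partial f(x)$ and $\nu\in N_B(x)$.

If $\|\nu\|\le\gamma$, then $\|v'\|\le2\gamma$. So (2.2) holds for $v'$, and it holds for $v$ because $\langle\nu,u-x\rangle\le0$.

If $\|\nu\|>\gamma$, then $x$ lies on the sphere, and
$$\langle\nu,u-x\rangle\le-\frac{\|\nu\|}{2R}\|u-x\|^2\le-\frac\rho2\|u-x\|^2 .$$
Combining this with (2.1) for $v'$ gives (2.2) for $v$. ∎

**Proposition 2.2 (localization).** *Let $f$ be l.s.c., $\rho$-weakly convex near $\bar x$, and variationally convex at $\bar x$ for $0$. For every sufficiently small $\gamma>0$ there is $R_0\in(0,\gamma/(20\rho)]$ with the following property. If $R\le R_0$ and $x_0\in\mathbb B_R(\bar x)\cap\operatorname{dom}f$, then $f+\delta_{\mathbb B_R(x_0)}$ has property $(V_\gamma)$ and is minimized at $\bar x$.*

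**Proof.** Take $\gamma$ with $\mathbb B_{2\gamma}(0)\subset V$. Take $r>0$ such that $\mathbb B_r(\bar x)$ lies in $U$ and in the region of weak convexity, and $2\gamma r+\rho r^2/2<\epsilon$. If $x\in\mathbb B_r(\bar x)$ has a subgradient of norm at most $2\gamma$, then (2.1) with $u=\bar x$ gives $f(x)<f(\bar x)+\epsilon$. So (2.2) applies at $x$. Put $R_0=\min\{r/2,\gamma/(20\rho)\}$ and use Lemma 2.1. Minimality of $\bar x$ is (2.2) for the pair $(\bar x,0)$. ∎

This motivates the following class.

**Definition 2.3 (problem class).** Let $G,R,\rho,\gamma>0$ satisfy $20\rho R\le\gamma\le G$. The class $\mathcal P=\mathcal P(G,R,\rho,\gamma)$ consists of the problems of minimizing $f=\varphi+\delta_X$, in any dimension, under the following assumptions.

- The set $X$ is closed and convex, and $x_0\in X\subset\mathbb B_R(x_0)$ for a given point $x_0$.
- The function $\varphi$ is finite and $\rho$-weakly convex on an open convex set containing $X$.
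- The function $f$ has property $(V_\gamma)$.
- An oracle called at $w\in X$ returns a vector $\xi$ such that, conditionally on the past, $\mathbb E\xi\in\partial\varphi(w)$ and $\mathbb E\|\xi\|^2\le G^2$.

The oracle is *exact* if it is deterministic, so that $\xi\in\partial\varphi(w)$. We write
$$\Delta(x):=f(x)-\min f,\qquad D:=2R,\qquad\kappa:=\rho D/\gamma\le1/10 .$$

**Example 2.4 (gradients need not aim at the solution).** On $\mathbb R^2$, consider the weakly convex function
$$\varphi(t,p)=\max\{|p|,\;3|p|-t^2\}+t^2/8 .$$
Subgradients of norm less than $1$ occur only on the line $p=0$. There they are subgradients of the minorant $|p|+t^2/8$, which agrees with $\varphi$ on that line. Hence $\varphi$ is variationally strongly convex at the origin, which is therefore a tilt-stable minimizer [11, Remark 2.8(ii)]. Yet at $x=(t,\frac{11}{20}t^2)$ with $t\ne0$ we have $\nabla\varphi(x)=(-\frac74t,3)$, and so
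$$\langle\nabla\varphi(x),x\rangle=-t^2/10<0 .$$
A short gradient step from $x$ therefore moves away from the minimizer.

## 3. A Jensen Inequality via Moreau Envelopes

Weak convexity gives Jensen's inequality with an error of first order in the weight $\tau$. An error of that order would prevent convergence of the objective gap. Variational convexity allows us to remove the error by passing to an envelope with parameter of order $\tau$.

**Lemma 3.1 (Jensen inequality).** *Let $f$ be l.s.c. and $\rho$-weakly convex on $\mathbb R^n$, with property $(V_\gamma)$. Suppose that $\operatorname{diam}(\operatorname{dom}f)\le D$ and $2\rho D\le\gamma$. For $\tau\in(0,1]$, put*
$$\mu:=\frac{2\rho D^2}{\gamma^2}\,\tau .$$
*Then, for all $x,x'\in\operatorname{dom}f$,*
$$e_\mu f\big((1-\tau)x+\tau x'\big)\le(1-\tau)f(x)+\tau f(x').\tag{3.1}$$

**Proof.** Put $\bar u=(1-\tau)x+\tau x'$, and let $J$ be the right-hand side of (3.1). Since $\rho\mu\le1/2$, the infimum defining $e_\mu f(\bar u)$ is attained at a unique point $u$. The vector $v=(\bar u-u)/\mu$ belongs to $\partial f(u)$, and
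$$e_\mu f(\bar u)=f(u)+\frac\mu2\|v\|^2 .$$

Suppose that $\|v\|\le\gamma$. Apply $(V_\gamma)$ at the pair $(u,v)$ to the points $x$ and $x'$, and average. This gives
$$J\ge f(u)+\langle v,\bar u-u\rangle=f(u)+\mu\|v\|^2\ge e_\mu f(\bar u).$$

Suppose that $\|v\|>\gamma$. Use (2.1) instead, together with the identity
$$(1-\tau)\|x-u\|^2+\tau\|x'-u\|^2=\mu^2\|v\|^2+\tau(1-\tau)\|x-x'\|^2 .$$
We obtain
$$J-e_\mu f(\bar u)\ge\frac\mu2(1-\rho\mu)\|v\|^2-\frac{\rho\tau D^2}2\ge\frac{\mu\gamma^2}4-\frac{\rho\tau D^2}2=0 .\qquad∎$$

**Remark 3.2 (comparison with convexity of the envelope).** Theorem 3.2 of [11] gives local convexity of $e_\mu f$ for each small $\mu$, on a neighborhood that depends on $\mu$. In (3.1), the distance between $x$ and $x'$ stays fixed while $\mu\downarrow0$. This is what the analysis below needs.

## 4. The Optimal Rate under Variational Convexity

Fix a problem in $\mathcal P$ and set
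$$a:=D/\gamma,\qquad\omega:=(1+2\kappa)a,\qquad M:=\lceil G^2/\gamma^2\rceil .$$
All our methods for $\mathcal P$ repeat one operation.

**Algorithm 4.1 (one round).** The input consists of points $x,z\in X$, a weight $\tau\in(0,1]$ and an integer $m\ge1$.

1. Put $\lambda=\omega\tau$ and $w_0=y=(1-\tau)x+\tau z$.
2. For $i=0,\dots,m-1$, call the oracle at $w_i$ to get $\xi_i$, and put $w_{i+1}=\Pi_X\big(w_i-\frac\lambda m\xi_i\big)$.
3. Return
$$x^+=\frac1m\sum_{i=0}^{m-1}w_i,\qquad z^+=\Pi_X(z-av),\qquad\text{where }v=\frac{y-w_m}\lambda .$$

A round makes $m$ oracle calls. The next lemma shows that it satisfies the estimate one expects for a convex function, up to the factor $1+3\kappa\tau$.

**Lemma 4.2 (estimate for one round).** *Let $x^*$ be any minimizer of $f$, and put*
$$Q:=(1-\tau)\Delta(x)+\frac\tau{2a}\|z-x^*\|^2+\frac{\tau\omega G^2}{2m}.$$
*Then*
$$\mathbb E\Big[\Delta(x^+)+\frac\tau{2a}\|z^+-x^*\|^2\Big]\le(1+3\kappa\tau)\,Q .\tag{4.1}$$

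**Proof.** *Step 1: the comparison point.* Let $\bar u=(1-\tau)x+\tau x^*$ and $\mu=2\kappa a\tau=2\rho D^2\tau/\gamma^2$. Then
$$\lambda=\tau a+\mu,\qquad y-\bar u=\tau(z-x^*).$$
By Lemma 3.1, the proximal point $u\in X$ of $\bar u$ with parameter $\mu$ satisfies
$$\Delta(u)+\frac1{2\mu}\|\bar u-u\|^2\le(1-\tau)\Delta(x).\tag{4.2}$$
The point $u$ is used only in the analysis. It does not depend on the oracle answers in this round.

Put $s_i=\mathbb E\|w_i-u\|^2$, $S=\frac1m\sum_{i<m}s_i$ and $\eta=\lambda/m$. Nonexpansiveness of $\Pi_X$ and (2.1) for $\varphi$ give
$$s_{i+1}\le(1+\eta\rho)s_i-2\eta\,\mathbb E[\varphi(w_i)-\varphi(u)]+\eta^2G^2 .\tag{4.3}$$

*Step 2: the inner iterates stay close to $u$.* We have $\varphi(u)-\varphi(w_i)\le\Delta(u)$. Iterating (4.3) therefore gives, for $i\le m$,
$$s_i\le e^{\rho\lambda}\Big(s_0+2\lambda\Delta(u)+\frac{\lambda^2G^2}m\Big).$$
Since $y-u=\tau(z-x^*)+(\bar u-u)$ and $\lambda=\tau a+\mu$, the Cauchy–Schwarz inequality gives
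$$s_0\le\lambda\Big(\frac\tau a\|z-x^*\|^2+\frac1\mu\|\bar u-u\|^2\Big).$$
With (4.2), these estimates yield $s_i\le2\lambda e^{\rho\lambda}Q$. Moreover, $\rho\lambda=\kappa(1+2\kappa)\tau\le1.2\,\kappa\tau\le0.12$ and $2.4\,e^{0.12}<3$. Hence
$$\rho S\le3\kappa\tau Q .\tag{4.4}$$

*Step 3: progress.* Sum (4.3) over $i<m$ and divide by $2\lambda$. Since $w_m=y-\lambda v$, we get
$$\frac1m\sum_{i<m}\mathbb E\Delta(w_i)\le\Delta(u)+\mathbb E\Big[\langle v,y-u\rangle-\frac\lambda2\|v\|^2\Big]+\frac{\rho S}2+\frac{\lambda G^2}{2m}.\tag{4.5}$$
Write $\langle v,y-u\rangle=\tau\langle v,z-x^*\rangle+\langle v,\bar u-u\rangle$. The definition of $z^+$ and Young's inequality give, respectively,
$$\tau\langle v,z-x^*\rangle\le\frac\tau{2a}\big(\|z-x^*\|^2-\|z^+-x^*\|^2\big)+\frac{\tau a}2\|v\|^2,$$
$$\langle v,\bar u-u\rangle\le\frac1{2\mu}\|\bar u-u\|^2+\frac\mu2\|v\|^2 .$$
After substitution in (4.5), the terms in $\|v\|^2$ cancel because $\lambda=\tau a+\mu$. By (4.2),
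$$\frac1m\sum_{i<m}\mathbb E\Delta(w_i)+\frac\tau{2a}\mathbb E\|z^+-x^*\|^2\le Q+\frac{\rho S}2 .$$

Finally, weak convexity gives
$$\Delta(x^+)\le\frac1m\sum_{i<m}\Big(\Delta(w_i)+\frac\rho2\|w_i-x^+\|^2\Big).$$
The mean $x^+$ minimizes the average squared distance to the $w_i$, so the quadratic terms contribute at most $\rho S/2$ in expectation. The left-hand side of (4.1) is thus at most $Q+\rho S$, and (4.4) completes the proof. ∎

We will use one consequence twice. Fix integers $1\le k_0<N$. A **pass** from $(x,z)$ consists of consecutive rounds with $\tau=1/k$, for $k=k_0+1,\dots,N$, all with the same $m$. Denote the output of the round with index $k$ by $(x_k,z_k)$, with $(x_{k_0},z_{k_0})=(x,z)$, and put
$$P_k=\mathbb E\Big[k\Delta(x_k)+\frac1{2a}\|z_k-x^*\|^2\Big].$$
Applying (4.1) conditionally on the past and multiplying by $k$ gives
$$P_k\le\Big(1+\frac{3\kappa}k\Big)\Big(P_{k-1}+\frac{\omega G^2}{2m}\Big).$$
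Since $\prod_{k_0<k\le N}(1+3\kappa/k)\le(N/k_0)^{3\kappa}$, we obtain
$$\mathbb E\Delta(x_N)\le\Big(\frac N{k_0}\Big)^{3\kappa}\Big[\frac{k_0}N\Delta(x)+\frac{\|z-x^*\|^2}{2aN}+\frac{\omega G^2}{2m}\Big].\tag{4.6}$$

**Theorem 4.3 (convex rate and asymptotic constant).** *The following assertions hold for every problem in $\mathcal P(G,R,\rho,\gamma)$.*

**(i)** *Start from $x=z=x_0$, and run round $k=1,2,\dots$ with $\tau_k=3/(k+2)$ and $m_k=M(k+1)$. For $T\ge2M$, let $\hat x_T$ be the output $x^+$ of the last round completed within $T$ oracle calls. Then*
$$\mathbb E\Delta(\hat x_T)\le\frac{12\,GR}{\sqrt T}.$$

**(ii)** *Method (i), followed by one suitably chosen pass, uses at most $T$ oracle calls in total and returns a point $\tilde x_T$ with*
$$\mathbb E\Delta(\tilde x_T)\le\big(c(\kappa)+o(1)\big)\frac{GR}{\sqrt T}\quad\text{as }T\to\infty,$$
*where*
$$c(\kappa):=\kappa^{-9\kappa/2}\Big(12\kappa+\sqrt{\tfrac{1+2\kappa}{1-\kappa}}\Big)=1+O\big(\kappa\log\tfrac1\kappa\big).$$
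*The term $o(1)$ depends only on $T$, $\kappa$ and $G/\gamma$.*

**Proof.** (i) Let $\Delta_k=\mathbb E\Delta(x_k)$ and $r_k=\mathbb E\|z_k-x^*\|^2\le D^2$. We have $3\kappa\le1/3$ and $(1+\tau/3)(1-\tau)\le1-2\tau/3$. So (4.1) gives
$$\Delta_k\le\frac k{k+2}\Delta_{k-1}+\frac{\tau_k}{2a}(r_{k-1}-r_k)+\frac{\tau_k^2D^2}{6a}+\frac{2\tau_k\omega G^2}{3m_k}.$$
For $k=1$ the first term on the right can be dropped, because $\tau_1=1$.

Multiply by $(k+1)(k+2)$ and sum over $k\le N$. The terms $\Delta_k$ telescope, and
$$\sum_{k=1}^N(k+1)(r_{k-1}-r_k)\le(N+1)D^2 .$$
Hence
$$(N+1)(N+2)\Delta_N\le\frac{3(N+1)D^2}{2a}+\frac{3ND^2}{2a}+\frac{2N\omega G^2}M .$$
Now $D^2/a=\gamma D$ and $\omega G^2/M\le1.2\,\gamma D$, so
$$\Delta_N\le\frac{5.4\,\gamma D}{N+2}=\frac{10.8\,\gamma R}{N+2}.$$

The first $N$ rounds make $MN(N+3)/2$ calls. If round $N\ge1$ is the last one completed, then $M\le2G^2/\gamma^2$ gives
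$$T<\frac M2(N+1)(N+4)\le\frac98\,\frac{G^2}{\gamma^2}(N+2)^2 .$$
Since $10.8\sqrt{9/8}<12$, assertion (i) follows.

(ii) Run method (i) with budget $\lfloor\kappa T\rfloor$, and call its output $x$. Put $T'=T-\lfloor\kappa T\rfloor$ and
$$N=\Big\lfloor\frac RG\sqrt{\frac{T'}{a\omega}}\Big\rfloor=\Big\lfloor\frac\gamma{2G}\sqrt{\frac{T'}{1+2\kappa}}\Big\rfloor,\qquad m=\lfloor T'/N\rfloor,\qquad k_0=\lceil\kappa^{3/2}N\rceil .$$
For large $T$ we have $1\le k_0<N$. Run the pass from $(x,x_0)$, which makes at most $T'$ calls. The second point is reset to $x_0$, so that $\|z-x^*\|\le R$ in (4.6).

We have $(N/k_0)^{3\kappa}\le\kappa^{-9\kappa/2}$. By (i),
$$\frac{k_0}N\,\mathbb E\Delta(x)\le\big(12\kappa+o(1)\big)\frac{GR}{\sqrt T}.$$
The choice of $N$ and $m$ gives
$$\frac{R^2}{2aN}+\frac{\omega G^2}{2m}=\Big(\sqrt{\tfrac{1+2\kappa}{1-\kappa}}+o(1)\Big)\frac{GR}{\sqrt T}.$$
Substituting these estimates in (4.6) proves (ii). ∎

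**Corollary 4.4 (variationally convex functions).** *Let $\varphi$ be finite and weakly convex near $\bar x$, and let $C$ be closed and convex. Suppose that $\varphi+\delta_C$ is variationally convex at $\bar x$ for $0$, and that an oracle as in Definition 2.3 is available near $\bar x$. For every $\delta>0$ there is $R_\delta>0$ such that the following holds. If $R\le R_\delta$ and $x_0\in C\cap\mathbb B_R(\bar x)$, then method (ii), with $X=C\cap\mathbb B_R(x_0)$, satisfies*
$$0\le\mathbb E\varphi(\tilde x_T)-\varphi(\bar x)\le(1+\delta)\frac{GR}{\sqrt T}\qquad\text{for all sufficiently large }T .$$

**Proof.** Fix a sufficiently small $\gamma\le G$ in Proposition 2.2. For small $R$ the problem belongs to $\mathcal P$, and $\kappa=2\rho R/\gamma\to0$ as $R\downarrow0$. Apply Theorem 4.3(ii). ∎

The minimizer $\bar x$ need not be isolated, and no growth condition is assumed.

## 5. Lower Bounds

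We first recall the classical bound for convex problems [14], whose exact constant was determined in [5]. We include the short argument for the form that we need.

**Proposition 5.1 (all deterministic methods).** *Consider a deterministic method that makes $T$ queries of function values and subgradients. Its worst-case error over the convex problems in $\mathcal P$ of dimension $2T+2$ is at least $GR/\sqrt{T+1}$.*

**Proof.** Let $x_0=0$, $X=\mathbb B_R(0)$ and $\delta>0$. Denote the queries by $q_1,\dots,q_T$ and the output by $q_{T+1}$. Consider
$$\varphi(x)=G\max_{1\le i\le T+1}\big\{\langle e_i,x\rangle-i\delta\big\}.$$
The unit vector $e_i$ is chosen after $q_i$ is known, orthogonal to $q_1,\dots,q_i$ and to $e_1,\dots,e_{i-1}$. No piece with index greater than $i$ is active at $q_i$. So the oracle, which returns the gradient of the first active piece, can answer using only $e_1,\dots,e_i$.

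We have $\varphi(q_{T+1})\ge-(T+1)G\delta$. At the point $-R\sum_ie_i/\sqrt{T+1}\in X$, the value of $\varphi$ is at most $-GR/\sqrt{T+1}$. Convex problems have property $(V_\gamma)$ for every $\gamma$. Let $\delta\downarrow0$. ∎

Together with Theorem 4.3(ii), this gives the following.

**Corollary 5.2 (minimax complexity).** *Let $\mathcal E(T)$ be the infimum, over deterministic methods with $T$ queries, of the worst-case error over $\mathcal P(G,R,\rho,\gamma)$ with exact oracles. Then*
$$1\le\liminf_{T\to\infty}\frac{\sqrt T\,\mathcal E(T)}{GR}\le\limsup_{T\to\infty}\frac{\sqrt T\,\mathcal E(T)}{GR}\le1+O\big(\kappa\log\tfrac1\kappa\big).$$

For stochastic oracles, the order $GR/\sqrt T$ is likewise optimal already on convex problems [1, 14].

On convex problems, the projected subgradient method
$$x_{k+1}=\Pi_X(x_k-\eta_k\xi_k),\qquad\xi_k\in\partial\varphi(x_k),\tag{5.1}$$
attains this order with a constant stepsize. On $\mathcal P$ it does not.

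**Theorem 5.3 (suboptimality of the subgradient method).** *Let $20\rho R\le\gamma\le G/7$, let $T\ge1$, and let $R/G\ge\eta_0\ge\eta_1\ge\dots>0$. There are a problem in $\mathcal P(G,R,\rho,\gamma)$ on $\mathbb R^3$ and a choice of subgradients in (5.1) such that*
$$\Delta(x)\ge\frac18\Big(\frac{\rho G^2R^4}T\Big)^{1/3}\qquad\text{for every }x\in\operatorname{conv}\{x_0,\dots,x_T\}.$$

**Proof.** *The problem.* Put $b=G/3$ and $s=\big(2\rho b^2R/(3T)\big)^{1/3}$. Then $s\le b$. Define $\zeta:\mathbb R\to\mathbb R$ by
$$\zeta(0)=0,\qquad\zeta'(t)=\min\big\{s,\ \rho\max\{-t,0\}\big\}.$$
Its derivative is $\rho$-Lipschitz with values in $[0,s]$, and $\zeta(t)-st\le s^2/(2\rho)$ for all $t$. For $(t,p)\in\mathbb R\times\mathbb R^2$, put
$$\varphi(t,p)=\max\Big\{st+b\|p\|_1,\ \ \zeta(t)+2b\|p\|_1-\frac{s^2}\rho\Big\}.$$
Take $x_0=(0,2b\eta_0,0)$ and $X=\mathbb B_R(x_0)$.

The function $\varphi$ is $\rho$-weakly convex. Its subgradients have $t$-component in $[0,s]$ and norm at most $\sqrt{8b^2+s^2}\le G$.

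If $p\ne0$, every subgradient has norm at least $b>2\gamma$. If $p=0$, only the first piece is active. That piece is convex and minorizes $\varphi$. Hence (2.2) holds for all subgradients of norm at most $2\gamma$, and Lemma 2.1 shows that the problem belongs to $\mathcal P$.

*Long steps do not change $t$.* Put $\eta_*=s^2/(2\rho b^2)$. We claim that, as long as $\eta_k\ge\eta_*$, the subgradients can be chosen so that both $x_k$ and $x_{k+1}$ have the following form. The iterate $x_j$ has $t=0$, one coordinate of $p$ equal to $2b\eta_j$, and the other equal to $0$.

This form holds for $x_0$. Suppose that it holds for $x_k$ and that $\eta_k\ge\eta_*$. Then $b\|p\|_1=2b^2\eta_k\ge s^2/\rho$, so the second piece is active. Choose its subgradient with the following components:

- $\zeta'(0)=0$ in the variable $t$;
- $2b$ in the nonzero coordinate of $p$;
- $-2b\,\eta_{k+1}/\eta_k\in[-2b,2b]$ in the zero coordinate of $p$.

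The step sends the nonzero coordinate to $0$ and the other coordinate to $2b\eta_{k+1}$. The new point is within distance $2\sqrt2\,b\eta_0\le R$ of $x_0$, so the projection does not move it. This proves the claim.

*Short steps change $t$ too little.* Once $\eta_k<\eta_*$, all later stepsizes are also below $\eta_*$. Each such step increases $|t|$ by at most $\eta_*s$, and projection onto $X$ does not increase $|t|$. Thus
$$|t|\le T\eta_*s=R/3$$
at $x_0,\dots,x_T$, and hence on their convex hull. Since $\varphi(t,p)\ge st$, we have $\varphi\ge-sR/3$ there.

On the other hand, $2b\eta_0\le2R/3$, so the point $(-2R/3,0,0)$ belongs to $X$. The value of $\varphi$ at this point is $-2sR/3$. On the convex hull of the iterates we therefore have
$$\Delta\ge\frac{sR}3=\frac{2^{1/3}}9\Big(\frac{\rho G^2R^4}T\Big)^{1/3},$$
and $2^{1/3}/9>1/8$. ∎

**Remark 5.4 (the source of the gap).** Steps of size $\eta$ make the iterates oscillate at distance of order $\eta G$ from the kink. At that distance, weak convexity allows a slope of order $G\sqrt{\rho\eta}$ along the kink to be hidden completely. Small steps reveal the slope but travel too slowly. Algorithm 4.1 uses small inner steps to detect the slope and momentum to travel along it.

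## 6. Quadratic Growth and Smooth Data

The convex rates under growth and under smoothness are also retained. The first result applies the standard restart technique (see, e.g., [9]) to (4.6).

**Theorem 6.1 (quadratic growth).** *Consider a problem in $\mathcal P$ with solution set $X^*$. Suppose that $\Delta(x)\ge\frac\sigma2\operatorname{dist}^2(x,X^*)$ on $X$ for a known $\sigma>0$. Then a restarted version of Algorithm 4.1 returns, within any budget of $T\ge M$ oracle calls, a point $\hat x_T$ with*
$$\mathbb E\Delta(\hat x_T)\le480\Big(\frac1\sigma+\frac{2R}\gamma\Big)\frac{G^2}T .$$

**Proof.** Run one round from $(x_0,x_0)$ with $\tau=1$ and $m=M$, and call its first output $x^0$. By (4.1),
$$\mathbb E\Delta(x^0)\le1.3\,(0.5+0.6)\,\gamma D\le4\gamma D .$$

Put $k_0=\lceil1/(a\sigma)\rceil$ and $N=16k_0$. For $j\ge1$, obtain $x^j$ by a pass from $(x^{j-1},x^{j-1})$ with $m=2^jM$. Apply (4.6) conditionally on $x^{j-1}$, with $x^*$ a minimizer nearest to $x^{j-1}$. The growth condition gives $\|x^{j-1}-x^*\|^2/(2a)\le k_0\Delta(x^{j-1})$. Since $16^{3\kappa}\le2.3$, we get
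$$\mathbb E\Delta(x^j)\le2.3\Big(\frac18\,\mathbb E\Delta(x^{j-1})+\frac{\omega G^2}{2^{j+1}M}\Big)\le0.3\,\mathbb E\Delta(x^{j-1})+1.4\,\gamma D\,2^{-j}.$$
By induction, $\mathbb E\Delta(x^j)\le4\gamma D\,2^{-j}$.

Computing $x^j$ takes at most $15k_0M2^{j+1}$ calls in total. If $x^j$ is the last of these points computed within the budget, then $2^{-j}\le60k_0M/T$. Using $M\le2G^2/\gamma^2$, we obtain $\mathbb E\Delta(x^j)\le480\,ak_0G^2/T$. Finally, $ak_0\le1/\sigma+2R/\gamma$. ∎

Variational strong convexity with modulus $\sigma$ implies the growth condition on small balls. If also $2\sigma R\le\gamma$, the bound is $O(G^2/(\sigma T))$. This is the classical rate for $\sigma$-strongly convex functions, and its constant does not involve the ratio $\rho/\sigma$.

When the nonconvex part is smooth, an exact subgradient is available after each proximal gradient step. The extragradient technique of Monteiro and Svaiter [13] then adapts directly.

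**Proposition 6.2 (smooth-plus-convex objectives).** *Let $B=\mathbb B_R(x_0)$ and $f=\varphi+h$. Suppose that $\nabla\varphi$ is $L$-Lipschitz on an open convex set containing $B$, and that $h$ is l.s.c. and convex with $x_0\in\operatorname{dom}h\subset B$. Suppose that $f$ has property $(V_\gamma)$ with $4LR\le\gamma$. Put $t=1/(2L)$, $\tau_k=2/(k+1)$ and $z_0=x_0$, and iterate*
$$y_k=(1-\tau_k)x_{k-1}+\tau_kz_{k-1},\qquad x_k=\operatorname{Prox}_{th}\big(y_k-t\nabla\varphi(y_k)\big),$$
$$v_k=\frac{y_k-x_k}t+\nabla\varphi(x_k)-\nabla\varphi(y_k),\qquad z_k=\Pi_B\Big(z_{k-1}-\frac t{2\tau_k}v_k\Big).$$
*Then $f(x_N)-\min f\le8LR^2/(N+1)^2$ for all $N\ge1$.*

**Proof.** We have $v_k\in\partial f(x_k)$ and $\|tv_k-(y_k-x_k)\|\le\frac12\|y_k-x_k\|$. Squaring gives $\langle v_k,y_k-x_k\rangle\ge\frac t2\|v_k\|^2$.

Let $u\in\operatorname{dom}f$. If $\|v_k\|\le\gamma$, inequality (2.2) holds at $(x_k,v_k)$. Otherwise it holds up to an error of at most
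$$2LR^2\le\frac{2LR^2}{\gamma^2}\|v_k\|^2\le\frac t4\|v_k\|^2 .$$
In both cases,
$$f(u)\ge f(x_k)+\langle v_k,u-y_k\rangle+\frac t4\|v_k\|^2 .$$
Average this at $u=x_{k-1}$ and at a minimizer $u=x^*$, with weights $1-\tau_k$ and $\tau_k$. Using the update of $z_k$, we obtain
$$\Delta(x_k)\le(1-\tau_k)\Delta(x_{k-1})+\frac{\tau_k^2}t\big(\|z_{k-1}-x^*\|^2-\|z_k-x^*\|^2\big).$$
Divide by $\tau_k^2$ and sum, using $\tau_1=1$ and $(1-\tau_k)/\tau_k^2\le1/\tau_{k-1}^2$. This gives $\Delta(x_N)\le\tau_N^2R^2/t$, as claimed. ∎

## 7. Applications to Composite and Conic Programs

Consider the composite objective $\varphi_0+\psi\circ g$, where $\varphi_0$ and $g$ are $\mathcal C^2$-smooth and $\psi$ is convex. In the terminology of [11, Definition 6.1], *variational sufficiency* holds at $\bar x$ if this objective is variationally convex at $\bar x$ for $0$. *Strong variational sufficiency* is defined in the same way. These conditions involve no augmentation and no choice of a multiplier.

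If $\psi$ is finite, the objective is weakly convex near $\bar x$. Corollary 4.4 and Theorem 6.1 then apply directly. In particular, the second-order tests of [11, Theorems 6.2 and 6.5] certify the convex rates.

Now consider the constrained problem
$$\text{minimize }\varphi_0(x)\quad\text{subject to }g(x)\in\Omega,\tag{7.1}$$
where $\Omega$ is closed and convex. This includes nonlinear, second-order cone and semidefinite programs. *Robinson's condition* at a feasible point $\bar x$ is
$$N_\Omega(g(\bar x))\cap\ker\nabla g(\bar x)^*=\{0\}.$$
Put $F_c:=\varphi_0+c\operatorname{dist}(g(\cdot),\Omega)$.

**Theorem 7.1 (conic constraints).** *Suppose that Robinson's condition and variational sufficiency hold for (7.1) at $\bar x$. Suppose that, near $\bar x$, we can evaluate $g$, $\nabla g$ and $\Pi_\Omega$ exactly, and can sample unbiased estimates of $\nabla\varphi_0$ with bounded second moment. Let $c$ be sufficiently large, let $R$ be sufficiently small, and let $\|x_0-\bar x\|\le R$. Then method (i) of Theorem 4.3, applied to $F_{2c}$ on $\mathbb B_R(x_0)$, satisfies*
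$$\mathbb E\,|\varphi_0(\hat x_T)-\varphi_0(\bar x)|+\mathbb E\operatorname{dist}\big(g(\hat x_T),\Omega\big)=O(T^{-1/2}).$$
*Under strong variational sufficiency, the method of Theorem 6.1 gives $O(T^{-1})$.*

**Proof.** Let $f=\varphi_0+\delta_\Omega\circ g$, and let $\ell$ bound $\|\nabla\varphi_0\|$ near $\bar x$. Robinson's condition gives constants $\nu,K>0$ such that, for $x$ near $\bar x$,
$$\|\nabla g(x)^*y\|\ge\nu\|y\|\quad\text{for all }y\in N_\Omega\big(\Pi_\Omega(g(x))\big),$$
$$\operatorname{dist}\big(x,g^{-1}(\Omega)\big)\le K\operatorname{dist}\big(g(x),\Omega\big).$$
The first estimate follows by compactness from the closedness of the graph of $N_\Omega$. The second is Robinson's error bound [17]. Take $c\ge\max\{(\ell+2)/\nu,\ K(\ell+1)\}$.

For $u$ near $\bar x$, let $u'$ be a nearest feasible point. The error bound gives
$$F_c(u)\ge f(u')+\|u-u'\|.\tag{7.2}$$
In particular, $\bar x$ is a local minimizer of $F_c$.

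At infeasible points near $\bar x$, every subgradient of $F_c$ has norm at least $c\nu-\ell\ge2$. So if $v\in\partial F_c(x)$ is small, with $\|v\|\le1$, then $x$ is feasible. Since $F_c$ is weakly convex, $v$ is a regular subgradient. Since $F_c\le f$ with equality at $x$, it follows that $v\in\partial f(x)$. Variational convexity of $f$ and (7.2) now yield
$$F_c(u)\ge f(x)+\langle v,u'-x\rangle+\|u-u'\|\ge F_c(x)+\langle v,u-x\rangle .$$
Thus $F_c$ is variationally convex at $\bar x$ for $0$. The same argument applies to $F_{2c}$.

The available information gives an oracle for $F_{2c}$. By Proposition 2.2 and Theorem 4.3,
$$\mathbb EF_{2c}(\hat x_T)-\varphi_0(\bar x)=O(T^{-1/2}).$$
Near $\bar x$ we have $F_c\ge\varphi_0(\bar x)$. Therefore $F_{2c}(x)-\varphi_0(\bar x)$ bounds both $c\operatorname{dist}(g(x),\Omega)$ and $|\varphi_0(x)-\varphi_0(\bar x)|$, which proves the first claim.

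Under strong variational sufficiency with modulus $\sigma$, (7.2) gives, for $u$ near $\bar x$,
$$F_{2c}(u)-\varphi_0(\bar x)\ge\frac\sigma2\|u'-\bar x\|^2+\|u-u'\|\ge\frac\sigma4\|u-\bar x\|^2 .$$
So Theorem 6.1 applies. ∎

The theorem requires neither nondegeneracy, nor strict complementarity, nor uniqueness of multipliers.

## 8. Conclusions and Future Research

For weakly convex functions, variational convexity gives the local first-order complexity of convex optimization. In the nonsmooth case, the leading constant also tends to the convex one as the search region shrinks. The subgradient method with nonincreasing stepsizes up to $R/G$ fails to achieve this rate, and an outer momentum step restores it.

The results are local, they use weak convexity, and the methods require bounds on the problem constants. Three questions remain open here:

- Can the methods be made adaptive to $\gamma$?
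- Is the asymptotic constant in Corollary 5.2 exactly $1$ for fixed $\kappa>0$?
- Can nonmonotone stepsizes, which Theorem 5.3 does not cover, replace momentum?
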